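\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[total={6.45in,8.75in}]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{\bar\gamma}
\newcommand{\vl}{\underline{v}}
\newcommand{\vu}{\overline{v}}

\title{\Large\textbf{Advantage Learning with Continuous Actions in Infinite Horizons: The Minimax Exponent Is a Staircase in the Discount Factor}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Advantage learning rests on the premise that a policy can be learned faster when the contrast between actions is smoother than the Q-function. We determine when this premise holds in offline reinforcement learning with continuous actions. Let states and actions have dimensions $d$ and $m$, let the baseline value be $p$-smooth and the optimal contrast be $\beta$-smooth, and let $\gamma$ be the discount factor. With $n$ observations from trajectories of a known behavior policy, both the minimax error for the contrast and the minimax regret are $n^{-1/(2+D)+o(1)}$, where
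\[
D=\min\left\{\frac dp+\frac m\beta,\ \frac{d+Lm}{\beta}\right\},\qquad
L=\left\lceil\frac{\log\{(1+\gamma)/(1-\gamma)\}}{\log(1/\gamma)}\right\rceil .
\]
For $p<\beta$, the single-stage rate is therefore attainable if and only if $\gamma\le\sqrt2-1$. The exponent then falls in steps until no method improves on the rate of Q-learning. For $p\ge1$, this collapse occurs even with known dynamics that are deterministic and Lipschitz between random restarts. If instead the transition law is continuous in total variation, the single-stage rate is attainable for every $\gamma$.
\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) seeks a good sequential decision rule from previously recorded trajectories. In mobile health such records are scarce, and much of their variation comes from a patient's baseline condition, which does not affect the ranking of treatments. Advantage learning, or A-learning, tries to avoid paying for this variation. It models only the contrast between actions \citep{murphy,robins}.

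\citet{shi} brought this idea to infinite horizons. For finitely many actions, they showed that a smoother optimal contrast can be estimated faster than the Q-function, given a margin condition and an estimator of a visitation density ratio. They expected minimax lower bounds of the regression type, and sketched extensions to continuous actions by discretization and by kernels. Continuous actions are natural in their application, where the treatment is an insulin dose. The question we study is how much a smooth contrast is worth in that setting.

In a single stage, the value of a smooth contrast has been quantified by \citet{gao} and \citet{kennedy}. \citet{cao} developed orthogonal contrast estimators for finite horizons and discrete actions. Minimax lower bounds for smooth Q-functions and their policies appear in \citet{chenqi}, \citet{chen26} and \citet{haussmann}. Their exponents are those of regression or bandit problems and do not involve the discount factor. Closest to our question, \citet{kallus} studied the evaluation of a fixed deterministic policy with continuous actions. They found that cumulative kernel weighting has an exponent that deteriorates with the horizon, and removed the deterioration by using smooth transition densities and marginal density ratios. For partially observed processes, \citet{hu} obtained a minimax evaluation exponent that depends on overlap and mixing. To our knowledge, no earlier result shows that the discount factor governs the minimax exponent of advantage learning.

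Our contributions are as follows. Theoretically, we find that exponent for all dimensions, all smoothness levels and all discount factors. A-learning pays for the action dimension exactly $L(\gamma)$ times, where $L$ is an explicit step function. Q-learning pays for it once, but also pays for the rough baseline. The better of these two rates is optimal, and no combination of the methods improves its exponent. We also obtain the minimax regret under a margin condition, and show that sufficiently regular transition noise removes the staircase.

Methodologically, we construct an estimator that attains the A-learning rate with no model for the baseline, no density ratio and no margin condition. It applies narrow importance weights at only $L$ time points. Such weights must follow a policy that is itself unknown. We handle this by pairwise tests that tolerate a few failures, together with a combinatorial bound on the set of candidates that survive them.

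Section \ref{sec:prelim} sets up the problem and Section \ref{sec:qa} compares the candidate rates. Section \ref{sec:method} gives the algorithm, Section \ref{sec:theory} the theorems, and Section \ref{sec:disc} their limitations. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem formulation}
The state space is $\mathbb S=[0,1]^d$ and the action space is $\mathbb A=[0,1]^m$, with $d,m\ge1$. Given the past, the action $A_t$ is drawn from a fixed, known density $b(\cdot|S_t)$. The reward $R_t\in[-1,1]$ and the next state are then drawn from a law that depends only on $(S_t,A_t)$. Write $r(s,a)$ for the mean reward, $P(\cdot|s,a)$ for the transition law, and $PW(s,a)=\int W(s')P(ds'|s,a)$.

We observe $N$ independent stationary trajectories of length $T$ and put $n=NT$. We assume $T\ge\log^2n$. This allows one long trajectory as well as many short ones.

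Fix $\gamma\in(0,1)$. A policy $\pi$ has value $V^\pi(s)=\sum_{t\ge0}\gamma^t\E^\pi(R_t|S_0=s)$. With $V$ denoting the optimal value, its regret is
\[
\Reg(\pi)=\int_{\mathbb S}\{V(s)-V^\pi(s)\}ds .
\]

Throughout, $\|\cdot\|$ is the supremum norm and $\lambda$ is Lebesgue measure. For $q>0$, the H\"older ball $\Lambda(q,B)$ consists of the functions whose derivatives of order at most $\lceil q\rceil-1$ are bounded by $B$, those of the highest order being H\"older with exponent $q-\lceil q\rceil+1$ and constant $B$.

\subsection{The Q-function and the contrast}
The optimal Q-function is the unique bounded solution of
\begin{equation}\label{eq:bellman}
Q=r+\gamma PV,\qquad V(s)=\max_aQ(s,a).
\end{equation}
We split it into a baseline and a contrast,
\[
\bar Q(s)=\int_{\mathbb A}Q(s,a)da,\qquad \tau(s,a)=Q(s,a)-\bar Q(s).
\]
Centering at a reference action, as \citet{shi} do, changes the H\"older norm and the estimation error of the contrast by a factor of at most two. For a function $g(s,a)$, let
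\[
G_g(s,a)=g(s,a)-\max_{a'}g(s,a').
\]
Then $G_\tau=Q-V$, and a policy that is greedy for $\tau$ is optimal.

\section{Q- versus A-learning}\label{sec:qa}

\subsection{Three rates of convergence}
Suppose that $\bar Q$ is $p$-smooth and $\tau$ is $\beta$-smooth, with $p\le\beta$. We write rates as $n^{-1/(2+D)}$, so a smaller $D$ is better. Regression on the contrast alone \citep{stone} would correspond to $D_0$ below. Regression on a function that is $p$-smooth in the state and $\beta$-smooth in the action corresponds to $D_Q$:
\[
D_0=\frac{d+m}{\beta},\qquad D_Q=\frac dp+\frac m\beta .
\]
We call the latter the Q-learning rate. It is attained by fitting the one-step equation \eqref{eq:bellman}, and it gains nothing from the extra smoothness of $\tau$ in the state. The third rate corresponds to
\begin{equation}\label{eq:L}
D_A=\frac{d+Lm}{\beta},\qquad L=L(\gamma)=\min\{j\ge1:\gamma^j(1+\gamma)\le1-\gamma\}.
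\end{equation}
The first three jumps of $L$ occur at $\sqrt2-1$, at $0.5436\ldots$ and at $(\sqrt5-1)/2$. Moreover, $L(0.9)=28$ and $L(0.99)=527$.

\subsection{The challenge}
Changing $V$ changes both the rewards and the contrast. A rough baseline can therefore conceal an error in the contrast, by passing it to the value of the next state. The concealed amount grows by a factor $1/\gamma$ whenever a nearly optimal action is taken, and can be absorbed whenever another action is taken. It appears in the rewards only after enough nearly optimal actions. With continuous actions each of these is rare, so their required number enters the exponent.

\section{Statistically efficient A-learning}\label{sec:method}

\subsection{A thought experiment}
By \eqref{eq:bellman}, $r-G_\tau=V-\gamma PV$. The sum telescopes, so under any regime $\mu$ for choosing actions,
\begin{equation}\label{eq:tele}
\E^\mu\Big[\sum_{t<K}\gamma^t\{R_t-G_\tau(S_t,A_t)\}\Big|S_0=s\Big]
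=V(s)-\gamma^K\E^\mu\{V(S_K)|S_0=s\}.
\end{equation}
Comparing two regimes thus eliminates the baseline. This identity underlies G-estimation \citep{robins}, reward shaping \citep{ng} and direct advantage estimation \citep{pan}.

Suppose we knew the optimal policy, and that a candidate $g$ shared it. Consider two regimes. The first takes an action near $a$, followed by $L-1$ nearly optimal actions. The second takes a uniform action, followed by $L$ nearly optimal ones. Both act uniformly afterwards. If $g$ replaces $\tau$ in \eqref{eq:tele}, the difference between the regimes reveals $(g-\tau)(s,a)$, up to a remainder of about
\[
(\gamma^L+2\gamma^{L+1}+2\gamma^{L+2}+\cdots)\|g-\tau\|=\frac{\gamma^L(1+\gamma)}{1-\gamma}\|g-\tau\| .
\]
Definition \eqref{eq:L} makes the coefficient at most one, and mixing makes it strictly smaller. Related trade-offs between weighting and contraction appear in \citet{munos}.

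The optimal policy is unknown, so we select a policy separately for each pair of candidates. Estimation by pairwise tests is classical \citep{birge} and was used in RL by \citet{xie}. Here there are too many pairs for every local test to be accurate. We therefore let a candidate fail a limited number of local tests, and reduce that number over several rounds.

\subsection{The complete algorithm}\label{sec:alg}
Let $\mathcal T=\{g\in\Lambda(\beta,B):\int g(s,a)da=0\text{ for all }s\}$ and set
\[
\xi=e^{\sqrt{\log n}},\qquad h^{-1}=\big\lceil(n/\xi^2)^{1/(2\beta+d+Lm)}\big\rceil,\qquad
\eps=h^\beta,\qquad K=\Big\lceil\frac{\log n}{\log(1/\gamma)}\Big\rceil .
\]
Partition $\mathbb S$ into cubes $I$ and $\mathbb A$ into cubes $J$, all of side $h$. The mixing lag $k_0$ is given in (A3) below. The constants $K_0$ and $C_2$ are chosen in the proof, and $C_1=8/(1-\gamma)$.

\subsubsection*{Step 1. Data splitting}
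Cut the trajectories into blocks of $k_0+K$ steps. The last $K$ steps of a block form a \emph{segment}, within which time is counted from zero. Order the segments by trajectory and then by time. Divide them into $M=\lceil2\sqrt{\log n}\rceil+1$ consecutive folds of equal size, discarding any remainder. In each fold, retain the first $\nu=\lfloor nh^d/\log^2n\rfloor$ segments that start in each cube $I$.

\subsubsection*{Step 2. Choice of regimes}
Let $g,g'\in\mathcal T$. The function $(G_g-G_{g'})(s,\cdot)$ is nonnegative at a maximizer of $g(s,\cdot)$ and nonpositive at a maximizer of $g'(s,\cdot)$. It therefore has a zero. Let $J^*(s)$ be the first action cube whose closure contains a zero. This choice is measurable and symmetric in $g,g'$. Define one regime for each action cube $J$, and one more indexed by $0$:
\begin{itemize}
\item Regime $J$ draws $A_0$ uniformly from $J$, and $A_t$ uniformly from $J^*(S_t)$ for $1\le t<L$.
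\item Regime $0$ draws $A_t$ uniformly from $J^*(S_t)$ for $1\le t\le L$.
\end{itemize}
At all other times $t<K_0$, the action is uniform on $\mathbb A$. From time $K_0$ on, it follows $b$. Let $\mu_t^J$ denote the resulting action densities, where $J$ may be $0$.

\subsubsection*{Step 3. Construction of pseudo outcomes}
For each segment and each regime of the pair $(g,g')$, compute
\[
Y^J(g)=\prod_{t<K_0}\frac{\mu^J_t(A_t|S_t)}{b(A_t|S_t)}\ \sum_{t<K}\gamma^t\{R_t-G_g(S_t,A_t)\}.
\]
Within a fold, let $\widehat y_{IJ}(g;g')$ be its average over the $\nu$ segments from $I$. We call $(I,J)$ an \emph{index}.

\subsubsection*{Step 4. Elimination}
Let $\mathcal G_1\subset\mathcal T$ be a smallest $\eps$-net of $\mathcal T$. In round $\ell=1,\ldots,M$, use fold $\ell$ and put
\[
\eps_\ell=(1+C_2)^{\ell-1}\eps,\qquad k_\ell=\big\lceil\xi^{-1}\log(2|\mathcal G_\ell|)\big\rceil .
\]
Say that $g$ \emph{passes against} $g'$ if at most $k_\ell-1$ indices can be deleted so that, for every $I$, the remaining numbers $\widehat y_{IJ}(g;g')$ are within $C_1\eps_\ell$ of one another. A candidate in $\mathcal G_\ell$ \emph{survives} if it passes against every member of $\mathcal G_\ell$. Let $\mathcal G_{\ell+1}$ be a smallest subset of the survivors that is a $C_2\eps_\ell$-net of them.

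The output $\widehat\tau$ is any member of $\mathcal G_{M+1}$. If a step cannot be carried out, the output is zero.

\section{Theoretical findings}\label{sec:theory}

Theorem \ref{thm:up} bounds the errors of A- and Q-learning. Theorem \ref{thm:main}, our main result, shows that the better bound has the minimax exponent. Theorems \ref{thm:lip} and \ref{thm:tv} examine the role of the dynamics. All statements are for sufficiently large $n$. Constants may depend on $\gamma$, the dimensions and the parameters in the conditions.

\subsection{Finite sample error bounds}
We use the following conditions.

\smallskip\noindent(A1) $\bar Q\in\Lambda(p,B)$ and $\tau\in\Lambda(\beta,B)$, where $0\le p\le\beta$ and $\beta>0$. When $p=0$, the baseline need only be measurable, and $D_Q=\infty$.

\smallskip\noindent(A2) $c_b\le b(a|s)\le1/c_b$ for some $c_b>0$.

\smallskip\noindent(A3) For some $k_0\ge1$ and $c_0\in(0,1]$, the behavior policy satisfies $\Pr(S_{k_0}\in\cdot\,|S_0=s)\ge c_0\lambda(\cdot)$ for every $s$.

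\smallskip\noindent(A4) $\beta\ge2$, and there is $\kappa>0$ such that $V(s)-Q(s,a)\ge\kappa|a-\pi^{opt}(s)|_2^2$ for all $s,a$, where $\pi^{opt}(s)$ is the optimal action.

\smallskip
Condition (A1) expresses the smoothness premise of \citet{shi}. Conditions (A2) and (A3) give positivity and geometric mixing, without requiring a transition density. Condition (A4) is a margin condition for continuous actions, and is imposed only where stated.

\begin{thm}\label{thm:up}
Assume (A1)--(A3). With probability at least $1-n^{-2}$, the estimator of Section \ref{sec:alg} satisfies
\[
\|\widehat\tau-\tau\|\le n^{-1/(2+D_A)}e^{C\sqrt{\log n}}.
\]
If $p>0$, there is also an estimator $\widehat Q$, based on one-step Bellman residuals, such that $\|\widehat Q-Q\|\le C(n^{-1}\log^3n)^{1/(2+D_Q)}$ with the same probability.
\end{thm}

\subsection{The limits of efficiency enhancement}
For a class $\mathcal M$ of decision processes, define
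\[
\mathcal R_\tau=\inf_{\widehat\tau}\sup_{\mathcal M}\E\|\widehat\tau-\tau\|,\qquad
\mathcal R_\pi=\inf_{\widehat\pi}\sup_{\mathcal M}\E\,\Reg(\widehat\pi).
\]
The infima range over all procedures. Write $x_n\approx n^{-a}$ if $cn^{-a}\le x_n\le n^{-a}e^{C\sqrt{\log n}}$ for some constants $c,C>0$.

\begin{thm}\label{thm:main}
For every $\gamma\in(0,1)$ there is $\eta>0$ such that the following holds whenever $c_0\le\eta$. Let $D=\min(D_Q,D_A)$.

(i) Over the class defined by (A1)--(A3),
\[
\mathcal R_\tau\approx n^{-1/(2+D)},\qquad \mathcal R_\pi\approx n^{-1/(2+D)}.
\]

(ii) Over the class defined by (A1)--(A4), for any sufficiently small fixed $\kappa$,
\[
\mathcal R_\tau\approx n^{-1/(2+D)},\qquad \mathcal R_\pi\approx n^{-(2-2/\beta)/(2+D)}.
\]
The lower bounds hold even if the learner knows the transition law.
\end{thm}

The requirement $c_0\le\eta$ prevents the class from forcing mixing so fast that it shortens the effective horizon. Note that $\eta$ does not depend on $n$. Comparing $D_0$, $D_Q$ and $D_A$ gives the following.

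\begin{coro}
In Theorem \ref{thm:main}, let $0<p<\beta$. The minimax exponent equals the single-stage exponent if and only if $\gamma\le\sqrt2-1$. It exceeds the Q-learning exponent if and only if
\[
\{L(\gamma)-1\}\,m<d\,(\beta/p-1).
\]
\end{coro}

As an illustration, the diabetes study of \citet{shi} has a state of dimension $15$ and a scalar dose. With $p=1$ and $\beta=2$, the worst-case gain over Q-learning has vanished by $\gamma=0.85$.

\subsection{The role of the dynamics}
The lower bound in Theorem \ref{thm:main} uses transitions of the form
\begin{equation}\label{eq:restart}
P(\cdot|s,a)=(1-\eta)\delta_{\Phi(s,a)}+\eta\lambda ,
\end{equation}
which are deterministic apart from random restarts. The map $\Phi$ used there is irregular. The next theorem shows that the collapse to the Q-learning rate does not depend on this. Let $L'=\min\{j\ge1:\gamma^j\le1-\gamma\}$, so that $L'/L\to1$ as $\gamma\to1$.

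\begin{thm}\label{thm:lip}
Let $1\le p<\beta$ and $D'=\min\{D_Q,(d+L'm)/\beta\}$. There are $\eta>0$ and $C_\Phi<\infty$, depending only on $\gamma,d,m$, with the following property. Over the processes satisfying (A1)--(A3), with $c_0\le\eta$, and \eqref{eq:restart}, with a known $C_\Phi$-Lipschitz map $\Phi$, we have $\mathcal R_\tau\ge cn^{-1/(2+D')}$. In particular, $\mathcal R_\tau\approx n^{-1/(2+D_Q)}$ when $(L'-1)m\ge d(\beta/p-1)$.
\end{thm}

Transition noise changes the answer. Consider the following condition, which holds if there is a transition density that is uniformly H\"older in $(s,a)$ with any positive exponent.

\smallskip\noindent(A5) For a fixed nonnegative function $\varpi$ with $\varpi(0+)=0$, the total variation distance between $P(\cdot|s,a)$ and $P(\cdot|s',a')$ is at most $\varpi(u)$ whenever $|(s,a)-(s',a')|_\infty\le u$.

\begin{thm}\label{thm:tv}
If (A5) is added to the classes in Theorem \ref{thm:main}, then (i) and (ii) hold with $D=D_0$, for every $\gamma\in(0,1)$, $p\in[0,\beta]$ and $c_0\in(0,1]$.
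\end{thm}

\section{Discussion}\label{sec:disc}

\subsection{Discretization and kernel methods}
Our lower bounds do not conflict with the theorems of \citet{shi}, which concern finite action spaces and an estimable density ratio. No such ratio exists under \eqref{eq:restart}. The bounds do apply to every extension of their method to continuous actions. At long horizons, such an extension can have a better worst-case exponent than Q-learning only under a further assumption, such as (A5).

\subsection{Limitations}
Our estimator searches over nets and is not computationally efficient. It uses the behavior policy and the parameters of the class, and its constants grow quickly with the horizon. We do not know whether the factor $e^{C\sqrt{\log n}}$ can be replaced by a logarithm. For Lipschitz dynamics, our bounds determine the exponent only when $D'=D$.

\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. Nets and greedy actions are selected by fixed measurable rules.

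\subsection{Three lemmas}

The first lemma is a standard interpolation inequality.

\begin{lemma}\label{lem:interp}
Let $f\in\Lambda(q,2B)$. If $q>1$, then $\|\nabla f\|\le C(\|f\|/u+u^{q-1})$ for $0<u\le1$. For any $q>0$ and $\delta>0$, and all $h$ below a constant depending on $\delta$,
\[
|f(x)-f(x')|\le\delta\|f\|+C_\delta h^q\qquad\text{whenever }|x-x'|_\infty\le h.
\]
\end{lemma}

\begin{proof}
Each $x$ lies in a subcube of side $u$. On that subcube, the Taylor polynomial of $f$ at $x$ is bounded by $\|f\|+Cu^q$. Equivalence of norms on polynomials of fixed degree gives the gradient bound. The second claim follows by taking $u=Ch/\delta$ if $q>1$, and is immediate if $q\le1$.
\end{proof}

Fix $g,g'\in\mathcal T$ and their regimes. Put $f=g-g'$, and let $z_{IJ}$ be the center of $I\times J$. Define
\[
y^J(s;g)=\E\{Y^J(g)|S_0=s\},\qquad \Delta^J(s)=y^J(s;g')-y^J(s;g).
\]

\begin{lemma}\label{lem:contr}
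There are constants $K_0$ and $\theta\in(0,1)$ such that, for every pair $g,g'$, all cubes $I,J$ and every $s\in I$,
\[
|\Delta^J(s)-\Delta^0(s)-f(z_{IJ})|\le\theta\|f\|+C\eps .
\]
\end{lemma}

\begin{proof}
Write $F=G_g-G_{g'}=f+w$, where $w(s)=\max_ag'(s,a)-\max_ag(s,a)$. Then $\|w\|\le\|f\|$ and $\int F(s,a)da=w(s)$. By a change of measure,
\[
\Delta^J(s)=\sum_{t<K}\gamma^t\E^{\mu^J}\{F(S_t,A_t)|S_0=s\}.
\]
Let $\omega$ be the largest oscillation of $f$ on a closed product cube. At $t=0$, the difference between regimes $J$ and $0$ is the average of $f(s,\cdot)$ over $J$, which is within $\omega$ of $f(z_{IJ})$.

An action drawn from $J^*(S_t)$ gives $|F|\le\omega$, because the closure of that cube contains a zero of $F(S_t,\cdot)$. A uniform action gives conditional mean $w(S_t)$. Before discounting, the difference between the regimes is thus at most
\[
2\omega\ \ (1\le t<L),\qquad \|f\|+\omega\ \ (t=L),\qquad 2\|f\|\ \ (L<t<K_0),\qquad 4\|f\|\ \ (t\ge K_0).
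\]
Take $K_0>t_1=L+1+k_0$. Both regimes are uniform at times $L+1,\ldots,t_1$. Since $1\ge c_bb$, (A3) shows that both laws of $S_{t_1}$ dominate $c_1\lambda$, where $c_1=c_0c_b^{k_0}$. The bound at $t_1$ therefore improves to $2(1-c_1)\|f\|$. The total error is at most
\[
\left\{\frac{\gamma^L(1+\gamma)}{1-\gamma}-2c_1\gamma^{t_1}+\frac{2\gamma^{K_0}}{1-\gamma}\right\}\|f\|+\frac{2\omega}{1-\gamma}.
\]
By \eqref{eq:L}, the expression in braces is below one for a large constant $K_0$. Apply Lemma \ref{lem:interp} to $\omega$ with $\delta$ sufficiently small.
\end{proof}

The last lemma is due to \citet{alon}; we include their argument. A \emph{partial labeling} of a finite set $\mathcal X$ assigns $+$, $-$ or no label to each point. A family of these \emph{shatters} a subset if it realizes every sign pattern on that subset.

\begin{lemma}\label{lem:alon}
A nonempty family that shatters no set with more than $v$ points can be divided into at most $(|\mathcal X|+1)^{v\log_2(|\mathcal X|+1)}$ parts, such that two members of the same part never give opposite labels to a point.
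\end{lemma}

\begin{proof}
Let the weight of a family be the number of sets it shatters. For a point $x$, consider the two subfamilies labeling it $+$ and $-$. Their weights sum to at most that of the family. Indeed, neither shatters a set containing $x$, and a set shattered by both is shattered by the family after $x$ is added.

Given a member $g$, visit the points in order, starting with the whole family. Predict the sign whose subfamily has larger weight, breaking ties in a fixed way. If $g$ has the opposite label, record the point and pass to the subfamily with that label. Each record at least halves the weight, which starts at no more than $(|\mathcal X|+1)^v$ and stays positive. The recorded set determines a full sign vector that agrees with all labels of $g$. Group the members by their recorded sets.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}

The first three steps analyze $\widehat\tau$. The fourth constructs $\widehat Q$.

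\subsubsection*{Step 1. Few indices are inaccurate}
Each fold has at least $cn/\log^{3/2}n$ segments. Given earlier blocks, a segment starts in $I$ with probability at least $c_0h^d$. Since $\nu$ grows as a power of $n$, the Chernoff bound shows that all required segments exist with probability $1-o(n^{-2})$.

Condition on the folds before $\ell$, and write $k=k_\ell$. Let $\bar y_{IJ}(g;g')$ be the average of $y^J(S_0;g)$ over the retained segments from $I$. Call an index \emph{bad} for the ordered pair $(g,g')$ if $|\widehat y_{IJ}-\bar y_{IJ}|>\eps$.

Fix a pair, $k$ distinct indices and a sign for each. The signed sum of $\nu(\widehat y_{IJ}-\bar y_{IJ})$ over these indices is a martingale sum over segments, where we condition on the history up to each segment's initial state. Each importance weight has conditional mean one and is at most $Ch^{-Lm}$. On any segment, at most two of the $Y^J(g)$ are nonzero. The increments are therefore bounded by $Ch^{-Lm}$, and their conditional variances sum to at most $Ck\nu h^{-Lm}$.

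By \citet{freedman}, a martingale with increments at most $x_1$ and total conditional variance at most $x_2$ exceeds $x$ with probability at most $\exp\{-x^2/(2x_2+2x_1x)\}$. Since $\nu h^{Lm}\eps^2\ge c\xi^2/\log^2n$, our sum exceeds $k\nu\eps$ with probability at most
\[
\exp(-ck\nu h^{Lm}\eps^2)\le e^{-4k\xi}.
\]
There are at most $e^{2k\xi}$ pairs, and at most $(4h^{-d-m})^k\le e^{k\xi}$ choices of indices and signs. Hence, with probability $1-o(n^{-2})$, every pair in every round has at most $k_\ell-1$ bad indices. We work on this event.

\subsubsection*{Step 2. A good candidate survives}
Suppose $g\in\mathcal G_\ell$ and $\|g-\tau\|\le\eps_\ell$. Use \eqref{eq:tele}, together with $\|G_g-G_\tau\|\le2\eps_\ell$ and $\gamma^K\le1/n\le\eps$. At every index that is not bad, $\widehat y_{IJ}(g;g')$ is within
\[
\eps+\frac{2\eps_\ell+\gamma^K}{1-\gamma}\le\frac{C_1\eps_\ell}{2}
\]
of the average of $V(S_0)$ over the segments from $I$. Thus $g$ survives. By induction, each $\mathcal G_\ell$, $\ell\le M+1$, contains a function within $\eps_\ell$ of $\tau$.

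\subsubsection*{Step 3. The survivors have small entropy}
We show that, for a large enough constant $C_2$,
\begin{equation}\label{eq:entropy}
\log|\mathcal G_{\ell+1}|\le C(k_\ell-1)\log^3n .
\end{equation}
Take two survivors $g,g'$. Let $\mathcal E$ contain the bad and the deleted indices for both orders of the pair, so $|\mathcal E|\le4(k_\ell-1)$. Let $\bar\Delta_{IJ}$ be the average of $\Delta^J(S_0)$ over the segments from $I$. If $(I,J)$ and $(I,J')$ are outside $\mathcal E$, then $|\bar\Delta_{IJ}-\bar\Delta_{IJ'}|\le2C_1\eps_\ell+4\eps$. By Lemma \ref{lem:contr}, for action cubes $J,J'$ and a constant $C_3$ not depending on $C_2$,
\begin{align}
|f(z_{IJ})|&\le\theta\|f\|+C_3\eps_\ell &&\text{if }(I,J),(I,0)\notin\mathcal E,\label{eq:one}\\
|f(z_{IJ})-f(z_{IJ'})|&\le2(\theta\|f\|+C_3\eps_\ell) &&\text{if }(I,J),(I,J')\notin\mathcal E.\label{eq:two}
\end{align}

Let $\mathcal F$ be a set of survivors with diameter at most $\Omega$, where $C_2\eps_\ell\le\Omega\le2B$. Put $\delta=(1-\theta)/4$ and $u=(\theta+\delta)\Omega$. Choose $C_2$ so large that $C_3\eps_\ell\le\delta\Omega$ and, by Lemma \ref{lem:interp}, every difference of two members of $\mathcal F$ oscillates by at most $\delta\Omega$ on each product cube.

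Let $\mathcal X$ consist of the pairs $(z_{IJ},t)$ with $t\in\delta\Omega\mathbb Z\cap[-B,B]$. Then $|\mathcal X|\le n^C$. A function $g\in\mathcal F$ labels $(z,t)$ by $+$ if $g(z)>t+u/2$, and by $-$ if $g(z)<t-u/2$.

Consider a shattered set. Each center $z$ occurs in it at most once, since $g$ cannot label a lower threshold $-$ and a higher one $+$. Pair up the points that share a state cube, leaving at most one unpaired point in each $I$. Choose a sign pattern with opposite signs within every pair. Let $g$ realize this pattern and let $g'$ realize its negative. At each point, $f=g-g'$ has the chosen sign and
\[
|f|>u\ge\theta\|f\|+C_3\eps_\ell .
\]
By \eqref{eq:two}, each pair has an index in $\mathcal E$. By \eqref{eq:one}, each unpaired point has $(I,J)$ or $(I,0)$ in $\mathcal E$. All these indices are distinct. The shattered set therefore has at most $8(k_\ell-1)$ points.

Lemma \ref{lem:alon} divides $\mathcal F$ into at most $\exp\{C(k_\ell-1)\log^2n\}$ parts. Two members of a part differ by at most $u+\delta\Omega$ at each center, since otherwise some threshold would receive opposite labels. Each part thus has diameter at most $u+2\delta\Omega=(1-\delta)\Omega$. Start with $\Omega=2B$ and repeat the division $O(\log n)$ times, until all diameters are at most $C_2\eps_\ell$. This proves \eqref{eq:entropy}.

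It follows that $k_{\ell+1}-1\le\xi^{-1/2}(k_\ell-1)$. The entropy bound for H\"older balls \citep{kt} gives $\log|\mathcal G_1|\le C\eps^{-(d+m)/\beta}\le Cn$, so $k_1\le n$. As $\xi^{(M-1)/2}\ge n$, we obtain $k_M=1$. By \eqref{eq:entropy}, $\mathcal G_{M+1}$ is a singleton. By Step 2, its error is at most
\[
(1+C_2)^M\eps\le n^{-1/(2+D_A)}e^{C\sqrt{\log n}}.
\]

\subsubsection*{Step 4. The Q-learning rate}
In this step, put $\eps=(n^{-1}\log^3n)^{1/(2+D_Q)}$. Use state cubes with side of order $\eps^{1/p}$ and action cubes with side of order $\eps^{1/\beta}$. Take the first transition of every segment. With probability $1-o(n^{-2})$, each product cube receives at least $\lceil\eps^{-2}\log^{3/2}n\rceil$ of these transitions. Retain that many, in order of appearance.

For a candidate $Q'$, average the residual $R_0+\gamma\max_aQ'(S_1,a)-Q'(S_0,A_0)$ within each product cube. For $Q'=Q$, Azuma's inequality bounds all these averages by $\eps$ in absolute value, with probability $1-o(n^{-2})$. Take an $\eps$-net within the class of functions satisfying (A1). Let $\widehat Q$ be any member whose averages are all at most $3\eps$ in absolute value. The member nearest to $Q$ qualifies.

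Put $F=\widehat Q-Q$. Subtracting the residuals shows that the average of $F(S_0,A_0)$ in each cube is at most $\gamma\|F\|+4\eps$ in absolute value. The baseline and contrast of $F$ have norms at most $\|F\|$ and $2\|F\|$. By Lemma \ref{lem:interp}, $F$ oscillates by at most $3\delta\|F\|+C_\delta\eps$ on each cube. Taking $\delta=(1-\gamma)/6$ gives $\|F\|\le C\eps$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection*{Step 1. Upper bounds}
Use the estimator in Theorem \ref{thm:up} with the better exponent, and let $f$ be its contrast error. Let $\widehat\pi$ be its greedy policy and $\Xi(s)=V(s)-Q(s,\widehat\pi(s))$. By \eqref{eq:bellman}, $\|V-V^{\widehat\pi}\|\le\|\Xi\|/(1-\gamma)$. Greediness gives
\[
\Xi(s)\le f(s,\widehat\pi(s))-f(s,\pi^{opt}(s))\le2\|f\|.
\]
Under (A4), the middle expression is also at most $C\|\nabla f\|\sqrt{\Xi(s)/\kappa}$. Lemma \ref{lem:interp} then gives $\|\Xi\|\le C\|\nabla f\|^2\le C\|f\|^{2-2/\beta}$. All losses are bounded, so the failure event is negligible.

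\subsubsection*{Step 2. The hard instances}
By the minimality of $L$, we can choose $\eta\in(0,1/2]$ such that $\bg=\gamma(1-\eta)$ satisfies $\bg^{L-1}(1+\bg)\ge1-\bg$. With $\vl=1/(1+\bg)$ and $\vu=1/(1-\bg)$, this reads
\begin{equation}\label{eq:room}
\vl\,\bg^{-(L-1)}\le\vu .
\end{equation}
Redefine the scales by
\[
h^{-1}=\big\lceil n^{1/\{\beta(2+D)\}}\big\rceil,\qquad \rho=h^{\beta/p},\qquad \eps=c_*h^\beta,
\]
where $c_*$ is a small constant. If $p=0$, take $\rho=h^{1+Lm}$. Then $\rho\le h$ and
\begin{equation}\label{eq:scales}
n\eps^2(h^{d+Lm}+\rho^dh^m)\le2c_*^2 .
\end{equation}

In either dimension, let $\varphi$ be a smooth function with values in $[0,1]$ that is even in each coordinate and nonincreasing in each $|x_i|$. Let it equal one for $|x|_\infty\le1/2$ and zero for $|x|_\infty\ge1$. Choose at least $ch^{-d}$ triples of points $(x_j^+,x_j^-,x_j^0)$ such that the closed cubes of radius $h$ about them are disjoint and lie in $\mathbb S$. Let $\mathbb S_j$ be the union of the three cubes of triple $j$. Define
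\begin{align*}
\phi_j(s)&=\varphi\Big(\frac{s-x_j^+}{h}\Big)-\varphi\Big(\frac{s-x_j^-}{h}\Big),\\
v_j(s)&=\vl\,\phi_j(s)+(\vu-\vl)\Big\{\varphi\Big(\frac{s-x_j^+}{\rho/2}\Big)-\varphi\Big(\frac{s-x_j^-}{\rho/2}\Big)\Big\}.
\end{align*}
We call the supports of the last two bumps the \emph{spikes}. The function $v_j$ has integral zero and range $[-\vu,\vu]$. Moreover, $\phi_j=v_j/\vl$ where $|v_j|\le\vl$, and $\phi_j=\mathrm{sign}(v_j)$ elsewhere.

Let $a^\circ$ be the center of $\mathbb A$, and put
\begin{align*}
\psi(a)&=\varphi\Big(\frac{a-a^\circ}{h}\Big),\qquad
\chi(a)=\vl\,\frac{a_1-a_1^\circ}{h}\,\varphi\Big(\frac{a-a^\circ}{h/2}\Big),\\
H_j(s,a)&=v_j(s)-\phi_j(s)\{1-\psi(a)\}+\varphi\Big(\frac{s-x_j^0}{h}\Big)\chi(a).
\end{align*}
For a vector of signs $\vartheta$, define
\[
Q_\vartheta(s,a)=Q_\circ(a)+\eps\sum_j\vartheta_jH_j(s,a),\qquad
Q_\circ(a)=-\eps\{1-\psi(a)\}-2\kappa|a-a^\circ|_2^2 ,
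\]
where $\kappa=0$ for part (i). On the cubes about $x_j^\pm$, the maximum over $a$ is attained at $a^\circ$. On the cube about $x_j^0$, the maximum does not depend on $\vartheta$, because $Q_\circ$ is even and $\chi$ is odd about $a^\circ$. Hence
\[
V_\vartheta(s):=\max_aQ_\vartheta(s,a)=V_\circ(s)+\eps\sum_j\vartheta_jv_j(s)
\]
for a function $V_\circ$ that does not depend on $\vartheta$.

For $s\in\mathbb S_j$, let $\Phi(s,a)$ be a point of $\mathbb S_j$ at which $v_j$ equals the projection of $H_j(s,a)/\bg$ onto $[-\vu,\vu]$. Specifically, take the first such point along the first coordinate direction, starting from $x_j^+$ for a nonnegative value and from $x_j^-$ otherwise. Outside $\bigcup_j\mathbb S_j$, let $\Phi(s,a)=s$. Define $P$ by \eqref{eq:restart}. Rewards take the values $\pm1$, independently of the next state, with mean
\begin{equation}\label{eq:reward}
r_\vartheta=Q_\vartheta-\gamma PV_\vartheta
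=Q_\circ-\gamma PV_\circ+\eps\sum_j\vartheta_j\{H_j-\bg\,v_j\circ\Phi\}.
\end{equation}
For small $\kappa$ we have $\|r_\vartheta\|\le1/2$. By construction, $Q_\vartheta$ is the optimal Q-function.

Condition (A3) holds because $c_0\le\eta$. The functions $v_j$ cancel from the contrast, which involves only the quadratic term and bumps of height $O(c_*h^\beta)$ at scale $h$. When $p>0$, the baseline involves bumps of height $O(c_*\rho^p)$ at scales of order at least $\rho$. Thus (A1) holds for small $c_*$ and $\kappa$. In part (ii), the bumps contribute a Hessian of norm $O(\eps/h^2)=O(c_*)$ in $a$. For $c_*$ small relative to $\kappa$, the Hessian of $Q_\vartheta(s,\cdot)$ has all eigenvalues at most $-2\kappa$. This gives (A4).

\subsubsection*{Step 3. The signs are rarely visible}
By \eqref{eq:reward}, $\vartheta_j$ affects the reward only if $s\in\mathbb S_j$ and $|H_j(s,a)|>\bg\vu$. Call this event an \emph{overflow}. Call an action \emph{special} if $|a-a^\circ|_\infty<h$. Given the past, an action is special with probability at most $Ch^m$.

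For $s\in\mathbb S_j$, put $\zeta(s)=\max\{|v_j(s)|,\vl\}$. We claim that
\begin{equation}\label{eq:growth}
|H_j(s,a)|\le\zeta(s)\ \text{ for all }a,\qquad |H_j(s,a)|\le\bg\,\zeta(s)\ \text{ if $a$ is not special}.
\end{equation}
On the cube about $x_j^0$, this follows from the size and support of $\chi$. On the other cubes, first note that $|v_j-\phi_j|\le\bg|v_j|$. Indeed, $v_j-\phi_j=-\bg v_j$ when $|v_j|\le\vl$, and $|x-1|\le\bg x$ for $x\in[\vl,\vu]$. Now $H_j$ is a convex combination of $v_j$ and $v_j-\phi_j$, and equals the latter when $a$ is not special. This proves \eqref{eq:growth}.

Between restarts, the process neither enters nor leaves $\mathbb S_j$. By \eqref{eq:growth}, only a special action can cause an overflow or increase $\zeta$, and it increases $\zeta$ by a factor of at most $1/\bg$. A restart in $\mathbb S_j$ outside the spikes has $\zeta=\vl$. At the $k$th special action after such a restart, $|H_j|/\bg\le\vl\,\bg^{-k}$. By \eqref{eq:room}, an overflow then requires $k\ge L$.

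In stationarity, the last restart occurred $i$ steps ago with probability $\eta(1-\eta)^i$. The probability of an overflow in $\mathbb S_j$ at a given time is therefore at most
\begin{equation}\label{eq:rare}
C\sum_{i\ge0}\eta(1-\eta)^i\left\{\rho^dh^m+\binom{i}{L-1}h^{d+Lm}\right\}\le C(\rho^dh^m+h^{d+Lm}).
\end{equation}
The law of the states and actions does not depend on $\vartheta$. If two sign vectors differ only at $j$, each overflow in $\mathbb S_j$ contributes at most $C\eps^2$ to the Kullback--Leibler divergence between their data laws. By \eqref{eq:scales}, this divergence is at most $Cc_*^2$. For small $c_*$, Pinsker's inequality bounds the total variation distance by $1/2$.

\subsubsection*{Step 4. Lower bounds}
The contrasts of two such neighbors differ by at least $c\eps$ at the state $x_j^0$. Le Cam's two-point bound gives $\mathcal R_\tau\ge c\eps$.

For the regret we use Assouad's argument \citep{tsybakov}. From any initial state $s$, a policy loses at least the mean of $V_\vartheta(s)-Q_\vartheta(s,A_0)$. Suppose $|s-x_j^0|_\infty\le h/2$. For any first action $a$, these losses under $\vartheta_j=1$ and $\vartheta_j=-1$ sum to $2V_\circ(s)-2Q_\circ(a)\ge2V_\circ(s)$. Also,
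\[
V_\circ(s)\ge e_n:=\max_{0\le u\le h/4}\big(\eps\vl u/h-2\kappa u^2\big).
\]
Since neighboring data laws are within $1/2$ in total variation, the expected loss at $s$, averaged over $\vartheta$, is at least $e_n/2$. The states just considered have total volume at least $c$. Thus $\mathcal R_\pi\ge ce_n$. In part (i), $e_n=\eps\vl/4$. In part (ii), $c_*\le\kappa$ gives $e_n=\eps^2\vl^2/(8\kappa h^2)\ge ch^{2\beta-2}$. All instances share the same $P$, so revealing it does not affect the bounds. \qed

\subsection{Proof of Theorem \ref{thm:lip}}

Use $h,\rho,\eps,\varphi,\psi$ as above, with $D'$ in place of $D$. Since $p<\beta$, we have $\rho=o(h)$. Choose $\eta\in(0,1/2]$ so small that $\bg=\gamma(1-\eta)$ and $\gamma_1=\bg(1-\eta)$ satisfy
\begin{equation}\label{eq:room2}
\gamma_1^{-(L'-1)}\le\frac{1-\eta}{1-\bg}.
\end{equation}
This is possible because $\gamma^{L'-1}>1-\gamma$. Let $s^\circ$ be the center of $\mathbb S$ and $\bar u=\bg(1-\eta)/(1-\bg)$. Define
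\[
y(s)=\frac{\eta(s_1-s_1^\circ)}{\rho},\qquad u(s)=\bar u\,\varphi\Big(\frac{s-s^\circ}{\rho}\Big),\qquad
\phi(s)=\varphi\Big(\frac{s-s^\circ}{h}\Big),
\]
and
\[
\psi_0(a)=\varphi\{2(a-a^\circ)\},\qquad H=u+\phi\psi,\qquad v=u+(y+\phi)_+-y_+ .
\]
The two hypotheses are
\[
Q_0=\eps y\psi_0,\qquad Q_1=Q_0+\eps(H+c_v),\qquad c_v=\frac{\gamma\eta}{1-\gamma}\int v(s)ds .
\]
We have $\psi\le\psi_0$. Both functions equal one at $a^\circ$ and vanish on the boundary of $\mathbb A$. Hence $V_0=\eps y_+$ and $V_1=V_0+\eps(v+c_v)$. Since $p\ge1$, we have $\eps/\rho\le c_*$, so $Q_0$ and its derivatives are $O(c_*)$. As before, both hypotheses satisfy (A1) for small $c_*$.

Let $\mathbf e$ be the first coordinate vector and $\Gamma=\{s^\circ-t\mathbf e:0\le t\le\rho/\eta\}$. On $\Gamma$ we have $\phi=1$ and $v=u+1+y$. Thus $v$ increases along $\Gamma$ from $0$ to $\vu:=1+\bar u\ge(1-\eta)/(1-\bg)$, with slope at least $\eta/\rho$. Let $\Phi_0(s,a)$ be the point of $\Gamma$ at which $v=\min\{H(s,a)/\bg,\vu\}$, and set
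\[
\Phi(s,a)=\Phi_0(s,a)-3h\Big\{1-\varphi\Big(\frac{s-s^\circ}{2h}\Big)\Big\}\mathbf e .
\]
The function $H$ is $(C/\rho)$-Lipschitz, so $\Phi$ has a Lipschitz constant independent of $n$. The second term is nonzero only where $H=0$, and $v$ vanishes on the extension of $\Gamma$ in the direction $-\mathbf e$. Therefore $v\circ\Phi=\min(H/\bg,\vu)$.

Define $P$ by \eqref{eq:restart} and take $\pm1$ rewards with means $r_i=Q_i-\gamma PV_i$, which lie in $[-1/2,1/2]$ for small $c_*$. The choice of $c_v$ gives
\[
r_1-r_0=\eps(H-\bg\vu)_+ .
\]
An overflow, meaning $H>\bg\vu$, requires a special action because $\bar u\le\bg\vu$. It also requires the last restart to lie within $2h$ of $s^\circ$, since $\Phi$ keeps more distant states distant.

Put $\zeta=\max(v,1)$. At a point of $\Gamma$ with $u>0$, we have $v\ge u+1-\eta$. This implies $u\le\bg v$ and $u+1\le v/(1-\eta)$. Consequently, on $\Gamma\cup\{u=0\}$,
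\[
H/\bg\le\zeta/\gamma_1\ \text{ for all actions},\qquad H/\bg\le\zeta\ \text{ for actions that are not special}.
\]
This set contains the range of $\Phi$, and $\zeta=1$ where $u=0$. By \eqref{eq:room2}, an overflow after a restart in $\{u=0\}$ needs at least $L'$ special actions. The set $\{u>0\}$ has volume $O(\rho^d)$. Hence \eqref{eq:rare} holds with $L'$ in place of $L$, and the data laws are within $1/2$ in total variation for small $c_*$. The contrasts differ by at least $\eps/2$ at $(s^\circ,a^\circ)$. Le Cam's bound proves the first claim. The second follows from Theorem \ref{thm:up}. \qed

\subsection{Proof of Theorem \ref{thm:tv}}

\subsubsection*{Step 1. Upper bounds}
Run the algorithm with $L=1$ and omit regime $0$. The regimes no longer depend on the pair of candidates. Steps 1 and 2 of the proof of Theorem \ref{thm:up} are unchanged, so it suffices to prove \eqref{eq:entropy}. The regret bounds then follow as in Theorem \ref{thm:main}.

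A survivor $g$ has at most $2(k_\ell-1)$ bad or deleted indices; call them exceptional. In each $I$, let $J_I$ be the first action cube that is not exceptional, or the first action cube if all are. Encode $g$ by its exceptional indices and the numbers $\bar y_{IJ}(g)-\bar y_{IJ_I}(g)$ at those indices, rounded to multiples of $\eps$. There are at most $n^{C(k_\ell-1)}$ codes. Two survivors with the same code satisfy
\begin{equation}\label{eq:code}
|\bar\Delta_{IJ}-\bar\Delta_{IJ'}|\le C\eps_\ell\qquad\text{for all }I,J,J'.
\end{equation}
It remains to show that \eqref{eq:code} implies $\|f\|\le C\eps_\ell$.

Let $F,w,\omega$ be as in Lemma \ref{lem:contr}. Let $W(s)$ be the expected discounted sum of $w(S_t)$ under uniform actions, so $\|W\|\le\|f\|/(1-\gamma)$. Define
\[
U=F+\gamma PW-W=f+\gamma\Big\{PW-\int PW(\cdot,a)da\Big\}.
\]
Then $\int U(s,a)da=0$. Evaluating $U$ at a zero of $F(s,\cdot)$ gives $|W(s)|\le\gamma\|W\|+\|U\|$. Hence $\|W\|\le\|U\|/(1-\gamma)$ and
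\begin{equation}\label{eq:inverse}
\|f\|\le\|U\|+2\gamma\|W\|\le\frac{2\|U\|}{1-\gamma}.
\end{equation}
Regime $J$ is uniform at times $1,\ldots,K_0-1$. Thus $\Delta^J(s)-W(s)$ is within $3\gamma^{K_0}\|f\|/(1-\gamma)$ of the average of $U(s,\cdot)$ over $J$. By (A5), $U$ oscillates by at most $\omega+C\varpi(h)\|f\|$ on each product cube. Averaging \eqref{eq:code} over $J'$ therefore gives
\[
\|U\|\le C\eps_\ell+2\omega+C\{\varpi(h)+\gamma^{K_0}\}\|f\| ,
\]
with $C$ independent of $K_0$ and $C_2$. Choose $K_0$ large and apply Lemma \ref{lem:interp} with a small $\delta$. For large $n$, \eqref{eq:inverse} yields $\|f\|\le C\eps_\ell$. Taking $C_2$ at least this constant proves \eqref{eq:entropy}.

\subsubsection*{Step 2. Lower bounds}
In the construction for Theorem \ref{thm:main}, take $D=D_0$, $v_j=\phi_j=0$ and $P=\lambda$. Conditions (A3) and (A5) hold, and $r_\vartheta=Q_\vartheta-\gamma\int V_\circ$. The mean rewards of two neighbors differ by $O(\eps)$ on a set of probability $O(h^{d+m})$, and agree elsewhere. Their divergence is thus $O(c_*^2)$. Step 4 of that proof applies without change. \qed

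\end{document}
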